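# Differential calibration needs nearly cubic samples or exponentially many score values

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential calibration (DC) asks that patients with the same risk score have nearly the same outcome rate in every group. Unlike proportional multicalibration (PMC), it does not ask the score to be correct. With $M$ groups it can be satisfied exactly, without data, by a score with $2^M$ values. We show that in the worst case almost all of this resolution is needed before DC becomes easier to learn than PMC.

Let risks be at least $\rho\le 1/10$, let groups have probability at least $\gamma\le 1/3$, and exempt a fraction $\delta\le 1/(800\log(1/\varepsilon))$ of each group. For fixed $\eta>0$, small $\varepsilon$ and any $M\ge\log^4(1/\varepsilon)$, we construct $M$ groups on which learning an $\varepsilon$-DC score with at most $2^{(1-\eta)M}$ values requires
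$$\Omega\!\left(\frac{1}{\rho\gamma\delta\,\varepsilon^{3}\log^2(1/\varepsilon)}\right)$$
samples. For polynomially many groups, a randomized PMC predictor with $O(\log(1/\rho)/\varepsilon)$ values matches this bound up to logarithmic factors. Under the same limit on score values, no finite sample size guarantees DC without exemptions, and the average sufficiency gap also has a nearly cubic lower bound.

**Data and Code Availability.** The results are theoretical and use no data or code.

**Institutional Review Board (IRB).** No human subjects were involved.

## 1. Introduction

A hospital that allocates beds by a risk score would like the score to mean the same thing for every patient. This property is called *sufficiency*: given the score, group membership says nothing more about the outcome (Barocas et al., 2019). La Cava, Lett and Wan (2023) measure it by *differential calibration* (DC), which bounds the ratio of outcome rates between groups at each score. They obtain DC through *proportional multicalibration* (PMC), a relative-error version of multicalibration (Hébert-Johnson et al., 2018), and they leave the sample complexity of PMC open.

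The route through calibration is expensive, since multicalibration with error $\varepsilon$ needs about $\varepsilon^{-3}$ samples (Collina et al., 2026). It also asks for more than DC does. A sufficient score need not estimate any risk. It only has to sort patients into categories within which the groups are uninformative. One might therefore hope to save data by pursuing DC directly, with a generous number of categories.

Known lower bounds leave this hope intact. The hard instance of Collina et al. has fewer than $1/\varepsilon$ patient types, and giving each type its own score is exactly sufficient. More generally, a score that spells out all $M$ group memberships is exactly sufficient on every distribution.

In this work we show that, in the worst case, there is essentially nothing between these two routes. For small $\varepsilon$ and at least $\log^4(1/\varepsilon)$ groups, a score with $2^{0.99M}$ values needs as many samples, up to logarithms, as a calibrated one. With more values, a learner can use fewer samples on our instances only by revealing almost all group memberships of a subpopulation.

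We also determine the cost of rare outcomes, small groups and exempt patients, for small exempt fractions. Each enters the sample complexity linearly, and a randomized PMC learner attains the resulting rate. In this sense, obtaining DC through PMC is optimal.

## 2. Separating Sufficiency from Calibration

### 2.1 Preliminaries

Patients $(x,y)\in\mathcal X\times\{0,1\}$ are drawn from a distribution $D$ with risk $p^*(x)=\mathbb E[y\mid x]$. A collection $\mathcal C$ of $M$ groups $S\subseteq\mathcal X$ is given. We call $D$ *$(\rho,\gamma)$-regular* if $p^*\ge\rho$ everywhere and $P(S)\ge\gamma$ for all $S\in\mathcal C$.

A *score* $R$ takes finitely many values in $[0,1]$. It may be randomized, in which case it is independent of $y$ given $x$, and all its possible values are counted. The *cell* $(r,S)$ is the event $\{R=r,\ x\in S\}$. For a cell of positive probability we write
$$\bar y(r,S)=\mathbb E[y\mid R=r,\ x\in S].$$
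Cells of probability zero are ignored.

A *learner* knows $\mathcal C$, receives $n$ independent samples and outputs a score. It may use randomness and unlimited computation. We write $\log$ for the base-two logarithm. All proofs omitted here are in Appendix A.2.

### 2.2 Differential Calibration and Proportional Multicalibration

The algorithm of La Cava et al. skips cells of small probability. We make the skipped fraction a separate parameter. A *$\delta$-exemption* assigns to each group $S$ a set $E_S$ of score values with $P(R\in E_S\mid S)\le\delta$. The cells $(r,S)$ with $r\in E_S$ are *exempt*.

**Definition 1 ($(\varepsilon,\delta)$-DC).** $R$ is $(\varepsilon,\delta)$-DC if, for some $\delta$-exemption, any two non-exempt cells $(r,S)$ and $(r,S')$ satisfy $\bar y(r,S)\le e^{\varepsilon}\,\bar y(r,S')$.

**Definition 2 ($(\alpha,\delta)$-PMC).** $R$ is $(\alpha,\delta)$-PMC if, for some $\delta$-exemption, every non-exempt cell satisfies $|\bar y(r,S)-r|\le\alpha\,\bar y(r,S)$.

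With $\delta=0$, Definition 1 is the original $\varepsilon$-DC. With $\delta=\alpha$, Definition 2 implies the original $\alpha$-PMC, which may exempt an arbitrary $\alpha$ fraction of each group rather than whole cells.

La Cava et al.'s argument that PMC bounds DC applies to the non-exempt cells, whose rates lie in $[r/(1+\alpha),\,r/(1-\alpha)]$. It gives
$$(\alpha,\delta)\text{-PMC}\ \Longrightarrow\ (3\alpha,\delta)\text{-DC}\qquad(\alpha\le 1/3).\tag{1}$$

### 2.3 A score that lists every group membership is sufficient for free

Let $R$ be an injective function of the vector $(\mathbf 1[x\in S])_{S\in\mathcal C}$. Every cell $(r,S)$ of positive probability is then the whole event $\{R=r\}$. So $R$ is $(0,0)$-DC for every $D$, and it has at most $2^M$ values. Any lower bound for DC must therefore limit what the score can record.

## 3. The Sample Cost of Differential Calibration

Our main result shows that a very weak limit is enough.

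**Theorem 3.** *For every $\eta\in(0,1)$ there are $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and let $M\ge\log^4(1/\varepsilon)$ be an integer. There are a finite domain and a collection of $M$ groups such that, whenever*
$$0<\rho\le\tfrac1{10},\qquad 0<\gamma\le\tfrac13,\qquad 0<\delta\le\frac{1}{800\log(1/\varepsilon)},\tag{2}$$
*there is a finite family of $(\rho,\gamma)$-regular distributions for which the following holds. If a learner outputs scores with at most $2^{(1-\eta)M}$ values, and attains $(\varepsilon,\delta)$-DC with probability at least $2/3$ on each member of the family, then*
$$n\ \ge\ \frac{c}{\rho\gamma\delta\,\varepsilon^3\log^2(1/\varepsilon)}.\tag{3}$$
*All members have the same distribution of $x$, and satisfy $\rho\le p^*\le5\rho$.*

By Section 2.3, the theorem fails for $\eta=0$. There is no upper limit on $M$. For example, with $\varepsilon^{-100}$ groups the bound holds for scores that are $0.99\,\varepsilon^{-100}$ bits long.

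The construction has three layers, placed on a subpopulation $H$.

1. A known staircase of about $1/\varepsilon$ risk strata forces the score to identify the stratum.
2. In each stratum, logarithmically many attributes shift the risk in unknown directions. A learner with too few samples cannot find the directions, so it must record these attributes in the score.
3. Recording them splits $H$ into small blocks. In each block, a few of the remaining attributes shift the risk, with signs that vary randomly between blocks. The sample does not show which attributes these are, so the learner must record nearly all of them.

The third layer removes the benefit of a long score. The inexpensive repair of the second layer exposes violations that the learner cannot locate.

### 3.1 Learners that use fewer samples reveal group membership

**Theorem 4.** *In the setting of Theorem 3, drop the limit on score values. Suppose that a learner uses fewer samples than (3) and attains $(\varepsilon,\delta)$-DC with probability at least $2/3$ on each member. Then on some member, with probability at least $1/15$, its output has the following property. A decoder that sees only the score recovers at least $(1-\eta)M$ of the $M$ memberships of a random patient in $H$, with probability at least $1/4$. Here $H$ is a fixed set of probability $\Theta(\delta\gamma\log(1/\varepsilon))$.*

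La Cava et al. relate DC to pufferfish privacy, and they suggest reading this as a statement about trust. Theorem 4 supports that reading. DC limits what the *outcome* reveals about the groups once the score is known, and with little data it may force the *score* to reveal them.

### 3.2 Exemptions cannot be removed, and averaging does not help

The groups in Theorem 3 do not depend on $\delta$, and $\varepsilon$-DC implies $(\varepsilon,\delta)$-DC for every $\delta$. Letting $\delta\to0$ gives the following.

**Corollary 5.** *Take $\eta,\varepsilon,M,\rho,\gamma$ and the groups as in Theorem 3. For no finite $n$ does a learner with at most $2^{(1-\eta)M}$ score values attain $(\varepsilon,0)$-DC with probability $2/3$ on every $(\rho,\gamma)$-regular distribution.*

The cubic rate is not an artifact of checking each cell separately. Say that $R$ has *average gap* at most $\alpha$ if there are numbers $c_r$ such that
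$$\mathbb E\big[\,|\bar y(R,S)-c_R|\ \big|\ x\in S\big]\le\alpha\,\mathbb E[y\mid x\in S]\qquad\text{for all }S\in\mathcal C.$$

**Corollary 6.** *Fix $\eta\in(0,1)$. Let $\alpha$ be small enough, $M\ge\log^4(1/\alpha)$, $\rho\le1/10$ and $\gamma\le1/3$. In the worst case over $M$ groups and $(\rho,\gamma)$-regular distributions, each of the following tasks needs $\Omega\big(1/(\rho\gamma\alpha^3\log^4(1/\alpha))\big)$ samples to succeed with probability $2/3$:*

*(a) attaining average gap $\alpha$ with at most $2^{(1-\eta)M}$ values;*

*(b) attaining the original $\alpha$-PMC, with any number of values.*

**Comparison to Multicalibration.** Let $\rho$ and $\gamma$ be constants. The choice $c_r=r$ gives the multicalibration error studied by Collina et al. (2026), up to constant factors. The choice $c_r=\mathbb E[y\mid R=r]$ gives $\max_S\mathbb E\,|\mathrm{Cov}(y,\mathbf 1_S\mid R)|$. This is the error of a multicalibrated partition (Gopalan et al., 2022), and it is half the sufficiency gap of Liu et al. (2019) for the worst group indicator. Thus the exponent 3 survives when calibration is dropped and the partition has exponentially many parts.

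### 3.3 Proportional multicalibration attains the bound

**Proposition 7.** *Let $\alpha,\delta,\kappa,\rho,\gamma\in(0,1)$ and put $K=2+40\ln(1/\rho)/\alpha$. For any $M$ groups, there is a learner that uses*
$$O\!\left(\frac{\ln(MK/\kappa)}{\rho\gamma\delta\,\alpha^3}\right)$$
*samples and outputs a randomized score with at most $K$ values. On every $(\rho,\gamma)$-regular distribution, this score is $(\alpha,\delta)$-PMC with probability at least $1-\kappa$.*

The proof adapts the usual online-to-batch argument to relative error. Together with (1) and Theorem 3, it gives the rate for both criteria.

**Corollary 8.** *Fix $\eta\in(0,1)$. Let $\varepsilon$ be small, let (2) hold, and let $\log^4(1/\varepsilon)\le M\le\mathrm{poly}(1/\varepsilon)$. Allow randomized scores with at most $K$ values, where*
$$2+120\ln(1/\rho)/\varepsilon\ \le\ K\ \le\ 2^{(1-\eta)M}.$$
*Then the worst-case sample complexities of $(\varepsilon,\delta)$-DC and of $(\varepsilon,\delta)$-PMC over $(\rho,\gamma)$-regular distributions both equal $1/(\rho\gamma\delta\varepsilon^3)$, up to factors polynomial in $\log(1/\varepsilon)$ and $\log\log(1/\rho)$.*

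## 4. Discussion and Conclusion

Sufficiency asks for less than calibration by group. In the range of Corollary 8, however, it is no cheaper to learn until the score is nearly long enough to list every group membership. When the error and the exempt fraction are both $\alpha$, the cost is $\widetilde\Theta(1/(\rho\gamma\alpha^4))$.

Three limitations remain. The lower bound covers deterministic and randomized scores, but our matching learner is randomized. For the original $\alpha$-PMC, which may exempt parts of cells, our bounds leave the exponent of $1/\alpha$ between 3 and 4. Finally, the construction uses many independent attributes, so DC could still be cheaper on the more structured groups found in clinical data.

## Appendix A

### A.1 Related Work

**Sample Complexity of Calibration.** Shabat et al. (2020) study uniform convergence of multicalibration error. Collina et al. (2026) prove the minimax rate $\widetilde\Theta(\varepsilon^{-3})$, and Noarov and Roth (2026) attain it with deterministic predictors. Weakening the criterion can lower the exponent: randomized calibrated multiaccuracy needs only $\widetilde\Theta(\varepsilon^{-5/2})$ samples (Lu et al., 2026). A sufficient score with $K$ values can be recalibrated from $O(K/\varepsilon^2)$ samples, so this reduction transfers the multicalibration lower bound only when $K$ is below about $1/\varepsilon$.

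**Sufficiency without Labels.** Hu et al. (2026, Theorem F.3) show that a representation gives a multicalibrated partition under *every* labeling exactly when it approximately determines each group. This is the zero-sample endpoint of our question. We show that, on our instances, a conclusion of this kind persists until the learner has almost enough labels to multicalibrate.

**Techniques.** The staircase, and the use of few groups to approximate its thresholds, come from Collina et al. (2026), who build on Gopalan et al. (2024). Lemma 9 reproves that approximation, and Lemma 10 adapts its use to exemptions and uncalibrated scores. The sign flips follow Assouad (1983), and the mixture computation follows Ingster's method (Ingster and Suslina, 2003). Proposition 7 follows the approach of Gupta et al. (2022). The new ingredient is the combination of the second and third layers.

### A.2 Proofs for Theorems in the Main Text

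Throughout A.2.1–A.2.4, $\eta$ is fixed and $\varepsilon$ is small enough in terms of $\eta$.

#### A.2.1 The construction

Let $H_2$ be the binary entropy function. Choose $\beta\in(0,1/64]$ with $H_2(8\beta)\le\eta/2$, and put $\tau=100\varepsilon/\beta$. Let $d$ be the largest integer with $d\,2^d\le1/(1000\tau)$, and set
$$L=2^d,\qquad N=L^2,\qquad T=24d.$$
Then $d\to\infty$ as $\varepsilon\to0$. Also $d\le\log(1/\varepsilon)$ and
$$\frac1{4000\,d\tau}\le L\le\frac1{1000\,d\tau}.\tag{4}$$

Fix a set $\mathcal U\subseteq\{\pm1\}^T$ of $N$ words with pairwise Hamming distance at least $T/4$. Random words work with positive probability, because a given pair fails with probability at most $e^{-T/8}=e^{-3d}$ and there are fewer than $16^d$ pairs.

**Lemma 9.** *There are $k=O(d^3)$ functions $g_i:\{0,\dots,L-1\}\to\{\pm1\}$ and numbers $c_i(t)\in[-1,1]$ such that, for all $z$ and all $t\in\{0,\dots,L\}$,*
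$$\Big|\frac{d+1}{k}\sum_{i=1}^k c_i(t)g_i(z)-\mathbf 1[z<t]\Big|\le\frac18 .$$

*Proof.* Write $[0,t)$ as a disjoint union of dyadic intervals of distinct lengths. Choose a length uniformly from $1,2,4,\dots,2^d$, and let $g$ give an independent uniform sign to each dyadic interval of that length. Let $c(t)$ be the sign of the interval of that length in the decomposition of $[0,t)$, or $0$ if there is none. Then $(d+1)\,\mathbb E[c(t)g(z)]=\mathbf 1[z<t]$.

Take $k$ independent copies. By Hoeffding's inequality, a given pair $(z,t)$ fails with probability at most $2\exp(-k/(128(d+1)^2))$. A union bound over the $L(L+1)$ pairs finishes the proof. ∎

**Domain and groups.** Let $\mathcal X=H\cup\{x_{\rm lo},x_{\rm hi},x_{\rm out}\}$, where
$$H=\{0,\dots,L-1\}\times\mathcal U\times\{\pm1\}^m .$$
For $(z,u,w)\in H$, we call $z$ the *stratum* and $(z,u)$ the *block*. For $\xi:H\to\{\pm1\}$, put $S_\xi=\{x_{\rm lo}\}\cup\{x\in H:\xi(x)=1\}$. The groups are
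$$S_{\rm lo}=H\cup\{x_{\rm lo}\},\qquad S_{\rm hi}=H\cup\{x_{\rm hi}\},$$
and the sets $S_\xi$ for $\xi=\pm g_i(z)$, $\xi=u_j$ and $\xi=w_j$. Choose $m$ so that there are exactly $M$ distinct groups. Then $m=M-O(d^3)$, while $M\ge d^4$.

**Distributions.** Put $\Delta=2\delta\gamma$ and $\mu=400d\Delta$. By (2), $\mu\le\gamma$. Spread mass $\mu$ uniformly on $H$, give mass $\gamma$ to each of $x_{\rm lo}$ and $x_{\rm hi}$, and give the rest to $x_{\rm out}$. Every group has probability in $[\gamma,2\gamma]$, so its exempt cells have total probability at most $\Delta$.

A parameter $\theta=(a,b,J)$ consists of signs $a_{z,j}$ and $b_{z,u,i}$, for $i,j\in[T]$, and indices $J_1,\dots,J_T\in[m]$. The distribution $D_\theta$ has $p^*=\rho f_\theta$, where $f_\theta(x_{\rm lo})=f_\theta(x_{\rm out})=1$, $f_\theta(x_{\rm hi})=5$, and
$$f_\theta(z,u,w)=f_0(z)+\tau\sum_{j=1}^T a_{z,j}u_j+\tau\sum_{i=1}^T b_{z,u,i}\,w_{J_i},\qquad f_0(z)=\frac52+\frac zL.\tag{5}$$
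On $H$ we have $|f_\theta-f_0|\le\sigma$, where $\sigma=48d\tau\le1/2$. Hence $2\le f_\theta\le4$ on $H$.

Write $F_\theta(r,S)=\bar y(r,S)/\rho\in[1,5]$. Say that $R$ *succeeds on* $\theta$ if it is $(\varepsilon,\delta)$-DC for $D_\theta$. In that case any two non-exempt cells with the same score satisfy
$$|F_\theta(r,S)-F_\theta(r,S')|\le5(1-e^{-\varepsilon})\le5\varepsilon.\tag{6}$$

#### A.2.2 The structure of a successful score

Fix a score $R$, and put
$$h_r=P(R=r,\ x\in H),\qquad \ell_r=P(R=r,\ x=x_{\rm lo}).$$
A *level* is a value $r$ with $h_r>0$. The *mass* of a set of levels is the sum of their $h_r$, so all levels together have mass $\mu$. Let $q_r$ be the law of $x$ given $R=r$ and $x\in H$.

A level is *clean* if $\ell_r\le10\varepsilon h_r$. It is *focused* if it is clean and some stratum $z(r)$ has $q_r$-probability above $1/2$. These notions do not depend on $\theta$.

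**Lemma 10.** *If $R$ succeeds on some $\theta$, its focused levels have mass at least $3\mu/4$.*

*Proof.* We drop the subscript $\theta$, and write $\bar f=\mathbb E_{q_r}f\in[2,4]$ for the level under consideration.

*Step 1: most levels are clean.* We have $F(r,S_{\rm hi})\ge\bar f$ and
$$F(r,S_{\rm lo})=\bar f-\frac{\ell_r}{\ell_r+h_r}(\bar f-1).$$
If neither cell is exempt, (6) gives $\ell_r/(\ell_r+h_r)\le5\varepsilon$, so $r$ is clean. Thus the unclean levels have mass at most $2\Delta$.

*Step 2: most covariances are small.* Fix $i$ and a clean level $r$. Choose $\xi\in\{g_i,-g_i\}$ with $q_r(\xi=1)\ge1/2$. Since $r$ is clean,
$$|F(r,S_{\rm lo})-\bar f|\le30\varepsilon,\qquad \big|F(r,S_\xi)-\mathbb E_{q_r}[f\mid\xi=1]\big|\le60\varepsilon .$$
If neither of these two cells is exempt, (6) yields
$$|\mathrm{Cov}_{q_r}(f,g_i)|=2q_r(\xi=1)\,\big|\mathbb E_{q_r}[f\mid\xi=1]-\bar f\big|\le200\varepsilon.\tag{7}$$
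The cell $(r,S_\xi)$ has probability at least $h_r/2$. So, for each $i$, the clean levels violating (7) have mass at most $\Delta+2\Delta+2\Delta=5\Delta$, counting exemptions of $S_{\rm lo}$, $S_{g_i}$ and $S_{-g_i}$.

By Markov's inequality, the clean levels that violate (7) for more than $k/(8(d+1))$ indices have mass at most $40(d+1)\Delta$. Discard these and the unclean levels. The discarded mass is at most $82d\Delta\le\mu/4$.

*Step 3: every remaining level is focused.* Let $\Gamma=\mathbb E_{q_r}|f-\bar f|$, and choose $t$ so that $z<t$ exactly when $f_0(z)<\bar f$. Pointwise, $(\bar f-f)\mathbf 1[z<t]\ge(\bar f-f)_+-\sigma$. Each covariance in (7) has absolute value at most $\Gamma$. Lemma 9 therefore gives
$$\frac\Gamma2-\sigma\ \le\ \mathbb E_{q_r}\big[(\bar f-f)\mathbf 1[z<t]\big]\ \le\ \frac\Gamma8+\frac{d+1}k\sum_i|\mathrm{Cov}_{q_r}(f,g_i)|\ \le\ \frac\Gamma4+200(d+1)\varepsilon .$$
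So $\Gamma\le4\sigma+1600d\varepsilon$. Using $\tau\ge6400\varepsilon$ and (4),
$$\mathbb E_{q_r}|f_0-\bar f|\le5\sigma+1600d\varepsilon\le241d\tau<\frac1{4L}.$$
Hence $|f_0(z)-\bar f|<1/(2L)$ with $q_r$-probability above $1/2$. At most one stratum satisfies this inequality. ∎

Now let $\xi$ be one of the attributes $u_j$ or $w_j$. A clean level is *$\xi$-mixed* if both signs of $\xi$ have $q_r$-probability at least $\beta$. Such a level *passes $\xi$ under $\theta$* if
$$|F_\theta(r,S_\xi)-F_\theta(r,S_{\rm lo})|\le5\varepsilon .$$

**Lemma 11.**

*(i) If $R$ succeeds on $\theta$, the $\xi$-mixed levels that do not pass $\xi$ under $\theta$ have mass at most $2\Delta/\beta$.*

*(ii) Suppose that $f_{\theta'}-f_\theta=\pm2\tau\xi\mathbf 1_B$ for a set $B\subseteq H$ and a fixed sign. A $\xi$-mixed level with $q_r(B)\ge1/4$ cannot pass $\xi$ under both $\theta$ and $\theta'$.*

*Proof.* (i) By (6), such a level is exempt for $S_{\rm lo}$ or for $S_\xi$. These cases account for mass at most $\Delta$ and $\Delta/\beta$ respectively.

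(ii) Splitting $S_{\rm lo}$ into $S_\xi$ and $\{\xi=-1\}$ gives
$$F_\theta(r,S_\xi)-F_\theta(r,S_{\rm lo})=\frac{h_r\,q_r(\xi=-1)}{\ell_r+h_r}\,\Big(F_\theta(r,S_\xi)-\mathbb E_{q_r}[f_\theta\mid\xi=-1]\Big).$$
Since $\ell_r\le h_r$, the first factor is at least $\beta/2$, and it does not depend on $\theta$.

On passing from $\theta$ to $\theta'$, the two means in parentheses move in opposite directions. The first moves by at least $\tau q_r(B\cap\{\xi=1\})$ and the second by at least $\tau q_r(B\cap\{\xi=-1\})$. The left side therefore changes by at least $\beta\tau/8>10\varepsilon$. ∎

A focused level is *sharp* if some block $(z(r),u)$ has $q_r$-probability at least $1/4$. We fix one such block for each sharp level. The other focused levels are *diffuse*. Define
$$W=\sum_{j=1}^T\ \sum_{r\text{ diffuse},\ u_j\text{-mixed}}h_r,\qquad W_j=\sum_{r\text{ sharp},\ w_j\text{-mixed}}h_r,\qquad G(R)=\{j\in[m]:W_j\ge\beta\mu\}.$$
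We distinguish three kinds of score, again without reference to $\theta$.

- $R$ has *type I* if $W\ge\mu T/64$.
- $R$ has *type II* if it does not have type I and $|G(R)|\ge\beta m$.
- $R$ is *revealing* if some map $\psi$ from score values to $\{\pm1\}^m$ satisfies $P\big(\mathrm{dist}(\psi(R),w)\le8\beta m\mid x\in H\big)\ge1/4$, where dist is Hamming distance.

**Lemma 12.** *If $R$ succeeds on some $\theta$ and has neither type, then $R$ is revealing.*

*Proof.* Let $r$ be diffuse, and condition $q_r$ on the stratum $z(r)$. Every $u$ then has probability below $1/2$, so two independent draws of $u$ have expected distance at least $T/8$. Let $\pi_j\le1/2$ be the conditional probability of the rarer sign of $u_j$. Then $\sum_j2\pi_j\ge T/8$, so $\pi_j\ge1/32$ for at least $T/16$ indices $j$. For these indices, both signs have $q_r$-probability at least $1/64$, and $r$ is $u_j$-mixed.

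Since $W<\mu T/64$, the diffuse levels have mass below $\mu/4$. By Lemma 10, the sharp levels have mass at least $\mu/2$.

Let $\psi(r)_j$ be the more likely sign of $w_j$ under $q_r$. Then
$$P\big(x\in H,\ R\text{ sharp},\ \psi(R)_j\ne w_j\big)\le\beta\mu+W_j/2 .$$
Since $|G(R)|<\beta m$ and $W_j\le\mu$, the right side averages to at most $2\beta\mu$ over $j$. By Markov's inequality,
$$P\big(x\in H,\ R\text{ sharp},\ \mathrm{dist}(\psi(R),w)>8\beta m\big)\le\mu/4 .$$
This leaves probability at least $\mu/4$ on which $x\in H$ and the distance is at most $8\beta m$. ∎

#### A.2.3 What a small sample cannot show

Draw $\theta$ uniformly, and let $R$ be the output of any learner on $n$ samples from $D_\theta$. Assume that
$$\nu:=\frac{n\mu\rho\tau^2}{L}\le10^{-8}.\tag{8}$$
Let $s$ range over the positions of the signs in $a$ and $b$, and let $\theta^s$ be $\theta$ with sign $s$ reversed. Say that $R$ *misses* if it has type II and no $J_i$ belongs to $G(R)$.

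**Lemma 13.**

*(i) The total variation distance between $D_\theta^n$ and $D_{\theta^s}^n$ is at most $\sqrt{2\nu}$ for a sign of $a$, and at most $\sqrt{2\nu/N}$ for a sign of $b$.*

*(ii) $P(R\text{ misses})\le0.03$.*

*Proof.* Every risk on $H$ lies in $[2\rho,4\rho]$, and for such $p$ we have $p(1-p)\ge\rho$.

(i) Reversing a sign of $a$ changes the risk by $2\rho\tau$ on a set of probability $\mu/L$. We have $\mathrm{KL}(\mathrm{Ber}(p')\,\|\,\mathrm{Ber}(p))\le(p'-p)^2/(p(1-p))$, so the divergence between the sample laws is at most $4\nu$. For a sign of $b$ the set is $N$ times smaller. Pinsker's inequality gives both bounds.

(ii) Fix $a$ and $J$. Let $D_a$ be obtained by deleting the last sum in (5), and let $p_a$ be its risk. Let $e_b=\rho f_\theta-p_a$, and let $\overline D$ be the average of $D_{(a,b,J)}^n$ over $b$. For independent uniform $b$ and $b'$, expanding the square in the definition of $\chi^2$ gives
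$$1+\chi^2(\overline D\,\|\,D_a^n)=\mathbb E_{b,b'}(1+Y)^n\le\mathbb E_{b,b'}\,e^{nY},\qquad Y=\mathbb E_x\frac{e_b(x)\,e_{b'}(x)}{p_a(x)(1-p_a(x))}.$$

The variable $nY$ is a sum of $LN$ independent symmetric terms, one for each block. Each has absolute value at most
$$n\cdot\frac{\mu}{LN}\cdot\frac{(\rho\tau T)^2}{\rho}=\frac{\nu T^2}{N}.$$
Hoeffding's lemma and $N=L^2$ give $1+\chi^2\le\exp(\nu^2T^4/(2L))$. This tends to $1$ as $d\to\infty$, uniformly in $a$ and $J$.

The event that $R$ misses depends only on $(R,J)$. Its probability therefore changes by $o(1)$ if the sample is drawn from $D_a$ instead. In that experiment $J$ is independent of $R$, so the probability is at most $(1-\beta)^T=o(1)$. ∎

#### A.2.4 Theorems 3 and 4

**Lemma 14.** *Under (8), $P(R\text{ succeeds on }\theta\text{ and is not revealing})\le0.6$.*

*Proof.* We define a number $\varphi_s(R,\theta)\ge0$ for every sign position $s$.

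- Suppose that $R$ has type I. For the position $s$ of $a_{z,j}$, take the diffuse $u_j$-mixed levels with stratum $z$ that pass $u_j$ under $\theta$. Let $\varphi_s$ be their mass divided by $W$.
- Suppose that $R$ has type II and does not miss. Let $i$ be the first index with $J_i\in G(R)$, and put $j=J_i$. For the position $s$ of $b_{z,u,i}$, take the sharp $w_j$-mixed levels with block $(z,u)$ that pass $w_j$ under $\theta$. Let $\varphi_s$ be their mass divided by $W_j$.
- In all other cases, let $\varphi_s=0$.

Reversing a sign does not change $J$. By Lemma 11(ii), applied with $B$ the stratum or the block, no level is counted in both $\varphi_s(R,\theta)$ and $\varphi_s(R,\theta^s)$. Hence
$$\sum_s\big(\varphi_s(R,\theta)+\varphi_s(R,\theta^s)\big)\le1.\tag{9}$$

The focused levels with a given stratum have mass at most $2\mu/L$, and the sharp levels with a given block have mass at most $4\mu/(LN)$. So $\varphi_s\le128/(LT)$ for each of the $LT$ signs of $a$, and $\varphi_s\le4/(\beta LN)$ for each of the $LNT$ signs of $b$.

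Since $\theta^s$ is also uniform, $\mathbb E\,\varphi_s(R,\theta^s)$ equals the expectation of $\varphi_s(R,\theta)$ when $R$ is trained on $D_{\theta^s}$. Lemma 13(i) now gives
$$\sum_s\big|\mathbb E\,\varphi_s(R,\theta)-\mathbb E\,\varphi_s(R,\theta^s)\big|\le128\sqrt{2\nu}+\frac{4T}\beta\sqrt{\frac{2\nu}N}\le0.02$$
for large $d$. With (9), this shows that $\mathbb E\sum_s\varphi_s(R,\theta)\le0.51$.

Suppose that $R$ succeeds on $\theta$, is not revealing and does not miss. By Lemma 12 it has type I or type II. By Lemma 11(i), the sum $\sum_s\varphi_s(R,\theta)$ is at least $1-128\Delta/(\beta\mu)$ for type I, and at least $1-2\Delta/(\beta^2\mu)$ for type II. Since $\mu=400d\Delta$, both bounds exceed $0.9$ for large $d$.

Markov's inequality and Lemma 13(ii) bound the probability in the statement by $0.51/0.9+0.03<0.6$. ∎

*Proof of Theorem 3.* By (4),
$$\frac{L}{\mu\rho\tau^2}\ge\frac1{4000\cdot800\;\rho\gamma\delta\,d^2\tau^3}.$$
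So, for a suitable $c=c(\eta)$, every $n$ violating (3) satisfies (8).

Suppose that a revealing score has $K$ values. Given $x\in H$, the vector $w$ is uniform, so $K$ Hamming balls of radius $8\beta m$ cover a quarter of $\{\pm1\}^m$. Each ball has at most $2^{H_2(8\beta)m}\le2^{\eta m/2}$ points. Since $m=M-O(d^3)$ and $M\ge d^4$,
$$\log K\ge(1-\eta/2)m-2>(1-\eta)M .$$
A learner with at most $2^{(1-\eta)M}$ values therefore never outputs a revealing score. By Lemma 14, its success probability is at most $0.6$ on some member of the family. ∎

*Proof of Theorem 4.* By Lemma 14, the output is revealing with probability at least $2/3-0.6=1/15$ on average over $\theta$, and hence for some $\theta$. On $H$, the attribute $w_j$ determines membership in $S_{w_j}$. Since $8\beta\le H_2(8\beta)\le\eta/2$, the map $\psi$ recovers at least $(1-8\beta)m\ge(1-\eta)M$ memberships with probability at least $1/4$. Finally, $P(H)=800d\delta\gamma$ and $d=\Theta(\log(1/\varepsilon))$. ∎

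#### A.2.5 Corollary 6

*Proof.* (a) Choose $\varepsilon$ and $\delta=1/(800\log(1/\varepsilon))$ so that $\varepsilon\delta=10\alpha$. Then $\varepsilon=\Theta(\alpha\log(1/\alpha))$ and $M\ge\log^4(1/\varepsilon)$. On the family of Theorem 3, we have $\mathbb E[y\mid S]\le5\rho$.

Given a score with average gap at most $\alpha$, exempt the cells with $|\bar y(r,S)-c_r|>\rho\varepsilon/2$. By Markov's inequality this is a $\delta$-exemption. Two remaining cells with the same score have rates that are at least $\rho$ and differ by at most $\rho\varepsilon$. So the score is $(\varepsilon,\delta)$-DC, and (3) gives the bound.

(b) Suppose that $\rho\le p^*\le5\rho$ and that $R$ satisfies the original $\alpha$-PMC. Thus each group $S$ has a subset $S'$ with $P(S')\ge(1-\alpha)P(S)$ and $|\bar y(r,S')-r|\le\alpha\bar y(r,S')$ for all $r$. Obtain $R'$ by clipping $R$ to $[\rho,5\rho]$ and rounding down to $\rho+\alpha\rho\mathbb Z$. On $S'$ we have $|R-R'|\le6\alpha\rho$ almost surely. Therefore
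$$\sum_{v}\big|\mathbb E[(p^*-v)\mathbf 1_S\mathbf 1_{R'=v}]\big|\le\sum_r\big|\mathbb E[(p^*-r)\mathbf 1_{S'}\mathbf 1_{R=r}]\big|+6\alpha\rho P(S)+4\rho P(S\setminus S')\le15\alpha\rho P(S).$$
So $R'$ has average gap at most $15\alpha$. It has at most $4/\alpha+1\le2^{M/2}$ values, and part (a) applies with $\eta=1/2$. ∎

#### A.2.6 Proposition 7

*Proof.* Put $\zeta=\alpha/20$. Let $V$ consist of $1$ and the numbers $\rho(1+\zeta)^i<1$ for $i\ge0$. Then $|V|\le K$ and $\sum_{v\in V}1/v\le3/(\zeta\rho)$. For each *test* $e=(S,v,\omega)\in\mathcal C\times V\times\{\pm1\}$, define
$$Z_e(x,y,r)=\mathbf 1[x\in S,\ r=v]\,\big(\omega(y-v)-2\zeta v\big).$$

*One round.* Let $y\sim\mathrm{Ber}(p)$ with $p\in[\rho,1]$, and let $r$ be the smallest point of $V$ that is at least $p$. Then $|p-r|\le\zeta r$ and $\mathbb E\,e^{\pm\zeta(y-p)}\le e^{\zeta^2r}$. Hence $\mathbb E\,e^{\zeta Z_e}\le1$ for every test and every $x$.

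Given weights $A_e\ge0$, the quantity $\sum_eA_e\,\mathbb E\,e^{\zeta Z_e}$ is affine both in $p$ and in the law of $r$. By the minimax theorem there is a law $Q(\cdot\mid x)$ on $V$ under which it is at most $\sum_eA_e$ for all $p\in[\rho,1]$. This law can be chosen to depend on $x$ only through its group memberships.

*The learner.* In round $t$, choose $Q_t$ in this way for the weights $A_e=\exp(\zeta\sum_{t'<t}Z_{e,t'})$. Draw $r_t\sim Q_t(\cdot\mid x_t)$ and put $Z_{e,t}=Z_e(x_t,y_t,r_t)$. Output the randomized score with law $\frac1n\sum_tQ_t(\cdot\mid x)$.

*Concentration.* Let $\Lambda=\ln(4M|V|/\kappa)$, and let $\mathbb E_t$ denote expectation given the rounds before $t$. The total weight is a supermartingale starting at $2M|V|$. So with probability at least $1-\kappa/2$, every test has $\zeta\sum_tZ_{e,t}\le\Lambda$.

Since $e^{-b}\le1-b+b^2$ for $|b|\le1$, the process
$$\exp\sum_t\big(-\zeta Z_{e,t}+\zeta\,\mathbb E_tZ_{e,t}-\zeta^2\,\mathbb E_tZ_{e,t}^2\big)$$
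is also a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\kappa$ every test satisfies
$$\zeta\sum_t\mathbb E_tZ_{e,t}-\zeta^2\sum_t\mathbb E_tZ_{e,t}^2\le2\Lambda.\tag{10}$$

*Calibration.* Let the cell $(v,S)$ of the output have probability $\pi>0$ and rate $\bar y$. Then $\sum_t\mathbb E_tZ_{e,t}=n\pi\big(\omega(\bar y-v)-2\zeta v\big)$. Also $|Z_e|\le\min\{2,\,y+2v\}$, so $\sum_t\mathbb E_tZ_{e,t}^2\le2n\pi(\bar y+2v)$. Using (10) for both signs gives
$$|\bar y-v|\le6\zeta v+2\zeta\bar y+\frac{2\Lambda}{\zeta n\pi}.$$

Exempt the cells with $\pi<2\Lambda/(\zeta^2nv)$. Every other cell has $|\bar y-v|\le7\zeta v+2\zeta\bar y$. Since $v\le\bar y+|\bar y-v|$, it follows that
$$|\bar y-v|\le\frac{9\zeta}{1-7\zeta}\,\bar y\le\alpha\bar y .$$
The exempt cells of a group have total probability at most $6\Lambda/(\zeta^3\rho n)$. This is at most $\delta\gamma\le\delta P(S)$ once $n\ge6\Lambda/(\zeta^3\rho\gamma\delta)$. ∎
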